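\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RP}{\mathrm{RP}}

\title{How Many Rationalizable Actions\\ Can Robust Downward Reasoning Exclude?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under downward reasoning, a player above level 1 best responds to a conjecture over opponent actions from lower positive levels. A rationalizable action is excluded if no level-0 anchor makes it available above level 1. Liu and Ziegler showed that the smallest two-player game with an excluded action has nine actions. For any number of players, each with a given finite number of at least two actions, we determine exactly which vectors of numbers of excluded actions occur. Here conjectures may be correlated and each player has her own level-0 conjecture, which for two players is the original model. Every feasible nonzero vector occurs on an open set of payoffs. With two players, nine actions allow up to four exclusions, and ten actions allow all but two actions of each player to be excluded. With $n\geq3$ players, the smallest examples have $2n+4$ actions. If the anchor must instead be one common profile of mixed actions, the minimum is seven for three players and $2n$ for $n\geq4$.
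\end{abstract}
\noindent\textit{Keywords:} rationalizability, downward reasoning, level-0 anchors, best-reply sets, simplicial complexes.\\
\textit{JEL classification:} C72, D83.

\section{Introduction}

In this note, we determine how many rationalizable actions robust downward reasoning can exclude in a game of a given size. The reasoning process is that of \citet{LZ}. An anchor gives each player a conjecture about level-0 play, and the best replies to it form her level 1. Each later level consists of the best replies to conjectures over the opponents' earlier positive levels. A rationalizable action is \emph{excluded} if it never appears above level 1, whatever the anchor. \citet[Theorem 1]{LZ} prove that a two-player game with an excluded action has at least four actions on each side and nine altogether. They also give a $5\times4$ game in which the larger player loses two actions. Their theorem does not say whether the smaller player can lose an action, how many actions can be lost, or what happens with more players.

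Theorem~\ref{thm:main} answers these questions. It gives necessary and sufficient conditions for the existence of an $n$-player game in which each player $i$ has $m_i\geq2$ actions, exactly $e_i$ of which are excluded. The bound of nine is a special case. In a $4\times5$ game, the possible nonzero pairs $(e_1,e_2)$ are $(0,1)$, $(0,2)$, $(1,2)$, and $(1,3)$. Thus both players can lose actions at the minimal size. With one more action, each player can be left with only two. With $n\geq3$ players, the minimum total is $2n+4$. These results let the players hold unrelated level-0 conjectures. For three or more players, one may instead derive all level-0 conjectures from a single profile of mixed actions. For that model, Theorem~\ref{thm:common} determines the sizes that permit an exclusion, although not every possible number of excluded actions. Seven actions then suffice.

Level-based models go back to \citet{SW}, \citet{Nagel}, and \citet{CHC}. \citet{LZ0} provide foundations for downward reasoning. \citet{BFK20} treat the anchor as a restriction on the players' beliefs, as we do. \citet{BFK25} separate rationalizability from the classic levels, which respond only to the preceding level, in a $4\times4$ game. For the cumulative process studied here, the only size bound we know is that of \citet{LZ}.

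The proofs build on three ideas of \citet{LZ}. The first is that two absent actions remain absent if each is needed to justify the other. We use it to construct a short list of basic games, from which all other examples are obtained by adding players and splitting actions. The second is to record simultaneous best replies in a simplicial complex, which is contractible by the nerve theorem. We extend their lemma on trees to every maximal edge of this complex. This replaces their enumeration of small complexes and applies at every size. The third is a comparison of one action with two others along an edge of the simplex of conjectures. We use it to relate one player's exclusions to the other's.

\section{Solution concepts and the characterization}

Fix a finite game with players $1,\dots,n$, where $n\geq2$. Player $i$ has an action set $A_i$ of size $m_i\geq2$ and a payoff function $u_i$. A conjecture of player $i$ is any $\mu\in\Delta(A_{-i})$, where $A_{-i}=\prod_{j\ne i}A_j$, so correlation is allowed. Its set of best replies, $r_i(\mu)$, is an \emph{exact best-reply set} \citep{Weinstein}. For nonempty $S\subseteq A_{-i}$, put
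\[
\rho_i(S)=\bigcup_{\mu\in\Delta(S)}r_i(\mu).
\]
Let $R_i^0=A_i$ and $R_i^{k+1}=\rho_i(R_{-i}^k)$. These sets decrease to the set $R_i^\infty$ of rationalizable actions, and $R_i^\infty=\rho_i(R_{-i}^\infty)$.

An \emph{anchor} is a profile $(\mu_1,\dots,\mu_n)$ of conjectures. It induces the level-1 product $E=\prod_i r_i(\mu_i)$. Let $\mathcal E$ be the family of these products. For $E\in\mathcal E$, define
\[
\tau^1(E)=E\quad\text{and}\quad
\tau_i^{k+1}(E)=\tau_i^k(E)\cup\rho_i(\tau_{-i}^k(E)).
\]
A product $S$ is closed under rational behavior (CURB) if $\rho_i(S_{-i})\subseteq S_i$ for all $i$ \citep{BW}. The limit $\tau^\infty(E)$ is the smallest CURB product that contains $E$. The actions available at level 2, and at some level above 1, are respectively
\[
L_i=\bigcup_{E\in\mathcal E}\rho_i(E_{-i})
\quad\text{and}\quad
\RP_i=\bigcup_{E\in\mathcal E}\rho_i(\tau_{-i}^\infty(E)).
\]
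Note that $L_i\subseteq\RP_i$ and $\tau_i^\infty(E)\subseteq E_i\cup\RP_i$. The \emph{excluded} actions of player $i$ are those in $R_i^\infty\setminus\RP_i$. For $n=2$, this is the model of \citet{LZ}.

\begin{theorem}\label{thm:main}
Let $n\geq2$. Let $m_i\geq2$ and $e_i\geq0$ be integers for $i=1,\dots,n$, with the $e_i$ not all zero, and put
\[
C=\{i:m_i\geq4\}\cup\{i:m_i=3\text{ and }e_i=0\}.
\]
There is a game in which each player $i$ has $m_i$ actions and exactly $e_i$ excluded actions if and only if $e_i\leq m_i-2$ for all $i$ and one of the following holds.
\begin{enumerate}
\item[(I)] $|C|\geq3$.
\item[(II)] $|C|=2$, and both orderings $(i,j)$ of $C$ satisfy:
\begin{enumerate}
\item[(a)] $m_i\geq4$;
\item[(b)] if $m_i=4$ and $e_i\geq1$, then $e_j\geq2$;
\item[(c)] if $n=2$, $m_i=4$, and $e_i=2$, then $e_j\geq3$ and $m_j\geq6$;
\item[(d)] if $e_i=0$ and $e_j=m_j-2$, then $m_i\geq6$ and $m_j\geq6$.
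\end{enumerate}
\end{enumerate}
When the conditions hold, there is a nonempty open set of payoff functions for which every action is rationalizable and each player $i$ has exactly $e_i$ excluded actions.
\end{theorem}

For $n=2$, conditions (a)--(c) rule out all games with fewer than nine actions. For $4\times5$ games, the theorem leaves the four pairs listed in the introduction. If $m_1,m_2\geq4$ and $m_1+m_2\geq10$, it allows $(e_1,e_2)=(m_1-2,m_2-2)$. For $n\geq3$, the coordinatewise minimal sizes that permit an exclusion are, up to order,
\[
(4,4,2,\dots,2),\qquad(4,3,3,2,\dots,2),\qquad\text{and, if $n\geq4$,}\quad(3,3,3,3,2,\dots,2).
\]
Each has $2n+4$ actions.

Call an anchor \emph{common} if there are mixed actions $\sigma_1,\dots,\sigma_n$ such that $\mu_i=\prod_{j\ne i}\sigma_j$ for every $i$. With two players, every anchor is common. Define $\RP_i^{\mathrm c}$ as $\RP_i$, but with the union taken over common anchors only.

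\begin{theorem}\label{thm:common}
Let $n\geq3$ and $m_i\geq2$ for all $i$. There is a game of size $(m_1,\dots,m_n)$ with $R_i^\infty\setminus\RP_i^{\mathrm c}\neq\varnothing$ for some $i$ if and only if the size is not $(2,2,2)$. If $n\geq4$, the game can be chosen so that every action is rationalizable and every $\RP_i^{\mathrm c}$ is a singleton.
\end{theorem}

Section~\ref{sec:games} constructs the games for Theorem~\ref{thm:main}, and Section~\ref{sec:bounds} shows that its conditions are necessary. Section~\ref{sec:common} proves Theorem~\ref{thm:common}.

\section{Games with prescribed exclusions}\label{sec:games}

Two actions of one player are \emph{incompatible} if no conjecture makes both optimal. They are \emph{separated} if no $\tau^\infty(E)$ contains both. An action \emph{needs} an opponent's action $w$ if it is optimal only at conjectures under which $w$ is played with positive probability. An action $x$ is \emph{locked} by two incompatible actions $c,d$ of an opponent if $x$ needs both and both need $x$. The next lemma isolates the argument in \citet[Proposition 1]{LZ}.

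\begin{lemma}\label{lem:lock}
If two actions need each other and are absent from $E$, they are absent from $\tau^\infty(E)$. In particular, if $x$ is locked by $c,d$ and absent from $E$, then $x$ and at least one of $c,d$ are absent from $\tau^\infty(E)$. Two incompatible actions are separated if both are locked or both are excluded. A rationalizable action that needs two separated actions is excluded.
\end{lemma}

\begin{proof}
Each of the first two actions could enter the recursion only after the other, so neither enters. The second claim follows because $E$ misses $c$ or $d$. For the third, $E$ misses one of any two incompatible actions, and a missing action that is locked or excluded stays missing. The last claim follows from the definition of $\RP_i$.
\end{proof}

We use two certificates that an action is not excluded. An action $z$ of player $i$ is \emph{firm} if there are a nonempty proper subset $W$ of $A_{-i}$ and a number $t\in[0,1]$ such that $z$ is the unique best reply whenever $\mu(W)=t$. For example, a unique best reply to a pure profile is firm. The action $z$ is \emph{derived} from a pure profile $a$ if some player $j\ne i$ has a unique best reply $b$ to $a_{-j}$, and $z$ is the unique best reply to a conjecture over $a_{-i}$ and the profile obtained from $a_{-i}$ by replacing $a_j$ with $b$.

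Suppose that every action is rationalizable. Then every profile $a$ lies in some $E\in\mathcal E$, so a derived action is available at level 3. A firm action is available at level 2. Indeed, Lemma~\ref{lem:edge}(i) below, whose proof does not use this section, gives a connected set of conjectures that contains all point masses and whose best replies lie in $L_i$. On that set, $\mu(W)$ takes every value in $[0,1]$.

Call a game \emph{strict} if every action is the unique best reply to some conjecture, every action that is not excluded is firm or derived, and every player has a firm action. All actions of a strict game are rationalizable. The \emph{signature} of a player with $m_i$ actions, $e_i$ of them excluded, is $(m_i-e_i,e_i)$.

\subsection{Two payoff constructions}

In the first construction, a player has one \emph{default} action $p$ or two default actions $p,q$. Each of her other actions $z$ has a \emph{trigger} $T(z)$, which is a set of one or two opponent profiles. We require the following.
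\begin{itemize}
\item The triggers are distinct.
\item The two-element triggers are the edges of a forest. If there are any, the player has two defaults.
\item If there is a one-element trigger, then at least two profiles lie in no trigger.
\end{itemize}
All lists of triggers below meet these requirements by inspection.

\begin{lemma}\label{lem:trigger}
There are payoffs with the following properties. Each default is the unique best reply to some pure profile. Each other action $z$ is the unique best reply to the uniform conjecture on $T(z)$. Whenever $z$ is a best reply to $\mu$,
\begin{equation}\label{eq:trigger}
\mu(T(z))>3/4\quad\text{and}\quad T(z)=\{\omega:\mu(\omega)\geq1/4\}.
\end{equation}
Hence $z$ needs every action occurring in $T(z)$, and any two triggered actions are incompatible.
\end{lemma}

\begin{proof}
Choose $\chi:A_{-i}\to\{-1,1\}$ that takes both values on each two-element trigger, and also on the set of profiles that do not form one-element triggers. The requirements make this possible. A single default pays $0$. Two defaults pay $2\chi$ and $-2\chi$. Action $z$ pays $-10$ outside $T(z)$. On $T(z)$, it pays $3$ if $|T(z)|=1$ and $1$ if $|T(z)|=2$. The claim about defaults follows.

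Let $z$ be optimal at $\mu$ and put $v=1-\mu(T(z))$. Some default earns at least zero, so $v\leq3/13<1/4$. This proves \eqref{eq:trigger} for one-element triggers. If $T(z)=\{\omega,\omega'\}$, comparison with the default that pays $2$ at $\omega'$ gives
\[
1-11v\geq2-4\mu(\omega)-4v.
\]
Thus $\mu(\omega)\geq1/4$, and likewise $\mu(\omega')\geq1/4$. Finally, at the uniform conjecture on $T(z)$, action $z$ beats the defaults, and \eqref{eq:trigger} rules out every other triggered action.
\end{proof}

The second construction is for two-player games in which the opponent has at least three actions. A \emph{chain of length $\ell$ with hub $h$} over two opponent actions $x,y$ has actions $0,1,\dots,\ell$, one of which is $h$. Action $k$ pays $-k^2$ against $x$ and $-(\ell-k)^2$ against $y$. Against any other action, $h$ pays $1$ and the rest pay $0$.

\begin{lemma}\label{lem:chain}
Every action of a chain is a unique best reply to some conjecture, and $0$, $\ell$, and $h$ are firm. An action $k\ne h$ needs $x$ if $k<\ell$ and needs $y$ if $k>0$. Two actions other than $h$ that differ by at least two are incompatible.
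\end{lemma}

\begin{proof}
If $x$ and $y$ have probabilities $1-\theta$ and $\theta$, action $k$ earns $-(k-\ell\theta)^2$ plus a term independent of $k$. So $k$ is the unique best reply at $\theta=k/\ell$. The actions $0$, $\ell$, and $h$ are unique best replies to $x$, $y$, and any third action, respectively. If $k\ne h$ is optimal at $\mu$, then $\mu(\{x,y\})>0$ and $k$ is also optimal conditional on $\{x,y\}$. Hence $|k-\ell\theta|\leq1/2$, where $\theta$ is the conditional probability of $y$. The remaining claims follow.
\end{proof}

\subsection{The basic games}

\begin{proposition}\label{prop:basic}
There are strict games with the following signatures, listed by player.
\[
\begin{array}{ll@{\qquad}ll}
\toprule
G_1&(4,0),(3,2)&G_7&(4,0),(4,1)\\
G_2&(3,1),(3,2)&G_8&(4,1),(4,1)\\
G_3&(3,1),(2,3)&G_9&(6,0),(2,4)\\
G_4&(2,2),(3,3)&G_{10}&(2,2),(2,2),\text{ and either }(2,0)\text{ or }(2,1)\\
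G_5&(2,2),(2,4)&G_{11}&(4,0),(4,0),(2,1)\\
G_6&(2,3),(2,3)&G_{12}&(3,0),(3,0),(3,0),(2,1)\\
\bottomrule
\end{array}
\]
There is also a strict three-player game $G_{13}$ for every choice of signatures from $\{(3,0),(3,1),(2,2)\}$ that are not all $(3,0)$. Each of these games has two profiles that lie in no common $\tau^\infty(E)$.
\end{proposition}

Up to the order of the players, $G_1$ has the signatures of the example of \citet{LZ}.

\begin{proof}
Payoffs described by triggers are those of Lemma~\ref{lem:trigger}. In all games except $G_9$, Lemmas~\ref{lem:trigger} and~\ref{lem:chain} show that every action is a unique best reply. Defaults, actions with one-element triggers, and the ends and hub of a chain are firm. It remains to classify the other actions, for which we use Lemma~\ref{lem:lock}.

\smallskip\noindent\emph{Games $G_1$ to $G_5$.} Player 1 has two defaults and triggered actions $x,y$. Player 2 has a chain over $x,y$. The data are as follows.
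\[
\begin{array}{ccccccc}
\toprule
&\ell&h&T(x)&T(y)&\text{excluded for 1}&\text{excluded for 2}\\
\midrule
G_1&4&2&\{0,3\}&\{1,4\}&\text{none}&1,3\\
G_2&4&2&\{1,3\}&\{1,4\}&x&1,3\\
G_3&4&0&\{1,3\}&\{1,4\}&x&1,2,3\\
G_4&5&2&\{1,3\}&\{1,4\}&x,y&1,3,4\\
G_5&5&0&\{1,3\}&\{1,4\}&x,y&1,2,3,4\\
\bottomrule
\end{array}
\]
In each game, $x$ and $y$ are locked by their triggers, so they are separated. Every chain action other than $0,\ell,h$ needs both and is excluded. Each action listed as excluded for player 1 needs two incompatible excluded actions, so it is indeed excluded. In $G_1$, action $x$ is derived from $(x,3)$. In $G_1$, $G_2$, and $G_3$, action $y$ is derived from $(y,1)$.

\smallskip\noindent\emph{Game $G_6$.} Each player has a chain of length $4$ with hub $0$ over the opponent's actions $1,3$. Each player's actions $1$ and $3$ are incompatible and are locked by the opponent's actions $1$ and $3$. Hence they are separated, and $1,2,3$ are excluded for both players.

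\smallskip\noindent\emph{Game $G_7$.} Both players have two defaults. Player 1 also has $x,y$, and player 2 has $x',y',z'$, with
\[
T(x)=\{x',z'\},\quad T(y)=\{y',z'\},\quad
T(x')=\{x\},\quad T(y')=\{y\},\quad T(z')=\{x,y\}.
\]
Both $x$ and $y$ are locked, so they are separated and $z'$ is excluded. They are derived from $(x,z')$ and $(y,z')$, respectively.

\smallskip\noindent\emph{Game $G_8$.} Both players have two defaults. Their other actions are $x,y,z$ and $x',y',z'$, with
\[
T(x)=\{x',y'\},\qquad T(y)=\{x',z'\},\qquad T(z)=\{y'\},
\]
and symmetrically for player 2. Both $x$ and $y$ are locked, so they are separated and $x'$ is excluded. Action $y$ is derived from $(y,x')$. By symmetry, $x$ is excluded and $y'$ is derived.

\smallskip\noindent\emph{Game $G_9$.} Let $A_1=A_2=\{0,\dots,5\}$. Put
\[
D_1(1)=\{0,4\},\qquad D_1(4)=\{1,5\},\qquad D_2(k)=\{1,4\}\quad(1\leq k\leq4),
\]
and $D_i(k)=A_{-i}$ in all other cases. Against an opponent action $b$, action $k$ pays $-k^2$ if $b\leq2$ and $-(5-k)^2$ if $b\geq3$, less a penalty of $100$ if $b\notin D_i(k)$. The game is invariant under applying $k\mapsto5-k$ to both players. With $\theta=\mu(\{3,4,5\})$, the expected payoff of $k$ is
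\[
-(k-5\theta)^2-100\,\bigl(1-\mu(D_i(k))\bigr),
\]
up to a term independent of $k$. Each $D_i(k)$ meets both $\{0,1,2\}$ and $\{3,4,5\}$. So $k$ is the unique best reply to a conjecture on $D_i(k)$ with $\theta=k/5$, and $k$ is firm if $D_i(k)=A_{-i}$. Player 1's actions $1$ and $4$ are derived from $(0,4)$ and $(5,1)$, respectively.

An action with $|D_i(k)|=2$ needs both members of $D_i(k)$. Indeed, if it is optimal, comparison with $0$ and $5$ shows that $1/10\leq\theta\leq9/10$ and that its expected penalty is at most $25/4$. If a member of $D_i(k)$ had probability zero, that penalty would be at least $10$.

Next, for either player, an exact best-reply set containing $1$ lies in $\{0,1,2\}$. The penalty of $1$ is at least that of $2$, so optimality of $1$ gives $5\theta\leq3/2$. Then $2$ beats $3$, which has the same penalty, and $0$ beats $4$ and $5$.

We claim that player 1's actions $1$ and $4$ are separated. Fix $E$. Since $E_2$ misses $1$ or $4$, we may assume by symmetry that $4\notin E_2$. Player 1's action $1$ and player 2's action $4$ need each other. So if $1\notin E_1$, then $1\notin\tau_1^\infty(E)$. If $1\in E_1$ and $1\in E_2$, then $E$ lies in $\{0,1,2\}^2$, which is CURB. If $1\in E_1$ and $1\notin E_2$, then player 1's action $4$ and player 2's action $1$ are absent and need each other. In the last two cases, $4\notin\tau_1^\infty(E)$. This proves the claim, so player 2's actions $1,2,3,4$ are excluded.

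\smallskip\noindent\emph{Game $G_{10}$.} Each player $i$ has defaults $p_i,q_i$. For $\{i,j\}=\{1,2\}$, player $i$ also has $x_i,y_i$, with
\[
T(x_i)=\{x_j,y_j\}\times\{p_3\}\quad\text{and}\quad T(y_i)=\{x_j,y_j\}\times\{q_3\}.
\]
All four actions are locked. Thus $x_i$ and $y_i$ are separated, and all four are excluded. To obtain signature $(2,1)$ for player 3, give her a further action with trigger $\{(x_1,x_2),(y_1,y_2)\}$.

\smallskip\noindent\emph{Game $G_{11}$.} Players 1 and 2 each have one default and actions $1,2,3$, where $k$ has trigger $\{(k,p_3)\}$. Player 3 has defaults $p_3,q_3$ and an action $z$ with trigger $\{(1,2),(3,3)\}$. For every $E$, some $k\in\{1,2,3\}$ is missing from both $E_1$ and $E_2$. The two actions labeled $k$ need each other and so remain missing. Hence $z$ is excluded.

\smallskip\noindent\emph{Game $G_{12}$.} Each player $i\in\{1,2,3\}$ has one default $p_i$ and actions $x_i,y_i$. Player 4 has defaults $p_4,q_4$ and an action $z$. Reading $i\pm1$ cyclically in $\{1,2,3\}$, let
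\[
\begin{gathered}
T(x_i)=\{(x_{i+1},y_{i-1},p_4)\},\qquad T(y_i)=\{(x_{i+1},y_{i-1},q_4)\},\\
T(z)=\{(x_1,x_2,x_3),(y_1,y_2,y_3)\}.
\end{gathered}
\]
Every $E$ lies in a product $S$ with $S_4=A_4$ and with $S_i=\{p_i,x_i\}$ or $S_i=\{p_i,y_i\}$ for $i\leq3$. This product is CURB unless $x_{i+1}\in S_{i+1}$ and $y_{i-1}\in S_{i-1}$ for some $i$. In that case, replace $S_i$ by $A_i$. The result is CURB, because the triggered actions of player $i+1$ need $x_{i-1}$ and those of player $i-1$ need $y_{i+1}$. Neither product contains all six actions that $z$ needs, so $z$ is excluded.

\smallskip\noindent\emph{Game $G_{13}$.} Order the players so that the desired numbers of excluded actions satisfy $2\geq\eta_1\geq\eta_2\geq\eta_3$. Then $\eta_1\geq1$. Player $i$ has actions $x_i,y_i$, together with one default if $\eta_i=0$ and two otherwise. Mark $x_i$ if $\eta_i\geq1$, and mark $y_i$ if $\eta_i=2$. Put $w_2=x_1$ and $w_3=y_1$. For $\{i,j\}=\{2,3\}$ and each letter $s\in\{x,y\}$, let
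\[
T(s_i)=\begin{cases}\{x_1,y_1\}\times\{s_j\}&\text{if $s_i$ is marked},\\
\{(w_i,s_j)\}&\text{otherwise}.\end{cases}
\]
For player 1, let $T(x_1)=\{(x_2,x_3),(y_2,y_3)\}$ and
\[
T(y_1)=\begin{cases}\{(x_2,y_3),(y_2,x_3)\}&\text{if $y_1$ is marked},\\
\{(y_2,x_3),(y_2,y_3)\}&\text{otherwise}.\end{cases}
\]
Then $x_1$ is locked by $x_2,y_2$, and $y_1$ is locked by $x_3,y_3$. So every $\tau^\infty(E)$ misses one of $x_1,y_1$ and one of $x_2,y_2,x_3,y_3$. A marked action of player 2 or 3 needs the former two, and a marked action of player 1 needs the latter four. All marked actions are therefore excluded. The unmarked actions of players 2 and 3 are firm. If $y_1$ is unmarked, so is $y_3$, and $y_1$ is derived from $(y_1,y_2,x_3)$.

\smallskip
For the last assertion of the proposition, in $G_{11}$ and $G_{12}$ extend the two members of $T(z)$ to full profiles. In the other games, extend two separated actions of player 1.
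\end{proof}

\subsection{Sufficiency in Theorem~\ref{thm:main}}

Say that a signature $(g',e')$ \emph{covers} $(g,e)$ if $g'\geq g$ and either $e'=e=0$ or $e'\geq e\geq1$.

\begin{lemma}\label{lem:split}
Let $G$ be a strict game. For each player, choose a signature that covers her signature in $G$. There is a nonempty open set of games in which all actions are rationalizable and the players have the chosen signatures.
\end{lemma}

\begin{proof}
For each player, replace one firm action and, if she has any, one excluded action by the required numbers of copies. Copies have identical payoff consequences for everyone. The resulting game $G'$ has the chosen signatures.

Best replies have a closed graph in payoffs and conjectures, and the simplices of conjectures are compact. Hence $G'$ has a neighborhood $U$ in which every exact best-reply set is contained in one of $G'$, and every $\rho_i(S)$ is contained in its counterpart in $G'$. By induction along the recursion, an action excluded in $G'$ lies outside $\RP_i$ throughout $U$.

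Consider a derived action $z$ of $G$ that is not firm, with $a,j,b$ as in the definition. It has not been duplicated. Fix copies of the entries of $a$. After shrinking $U$, in every game in $U$ all best replies to $a_{-j}$ are copies of $b$. For each such copy, $z$ is still the unique best reply to the corresponding conjecture. Thus $z$ is available at level 3 in every game in $U$ whose actions are all rationalizable.

We now break the ties between copies. Let $z$ have $r$ copies. It is the unique best reply in $G$ on a nonempty open set of conjectures. So there are a nonempty proper set $W$ of opponent profiles and distinct numbers $t_1,\dots,t_r$ such that, for each $s$, action $z$ is the unique best reply to some $\mu$ with $\mu(W)=t_s$. If $z$ is firm, take $W$ from the definition and take the $t_s\in[0,1]$ close to $t$. By compactness, $z$ is then the unique best reply to every such $\mu$. Extend $W$ to include all copies of its members, and add $\varepsilon(2t_s\mathbf 1_W-t_s^2)$ to the payoff of the $s$th copy of $z$. The expectation of this term is
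\[
\varepsilon\bigl(\mu(W)^2-(\mu(W)-t_s)^2\bigr),
\]
so the $s$th copy beats the other copies when $\mu(W)=t_s$.

For small $\varepsilon>0$, the perturbed game lies in the interior of $U$, every action is a unique best reply, and every copy of a firm action is firm. These properties persist in a neighborhood of the perturbed game. Throughout that neighborhood, all actions are rationalizable and the excluded actions are those of $G'$.
\end{proof}

\begin{proof}[Proof of sufficiency and openness in Theorem~\ref{thm:main}]
We can add to a basic game any number of players with signature $(2,0)$ or $(2,1)$. A new player affects nobody else's payoff. She has two defaults, and her payoffs are those of Lemma~\ref{lem:trigger} over the profiles of the basic game. For signature $(2,1)$, she also has an action triggered by two profiles that lie in no common $\tau^\infty(E)$. The recursion for the original players is unchanged, so this action is excluded and the game remains strict.

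Since $e_i\leq m_i-2$, every desired signature $(m_i-e_i,e_i)$ covers $(2,0)$ or $(2,1)$. By Lemma~\ref{lem:split}, it therefore suffices to find some players whose desired signatures cover those of a basic game.

Suppose (I) holds. The signature of a member of $C$ covers $(3,0)$, $(3,1)$, or $(2,2)$. If some member has $e_i>0$, use $G_{13}$ for her and two other members. Otherwise, use $G_{12}$ for three members and one player with $e_i>0$.

Suppose (II) holds, with $C=\{1,2\}$ and $e_1\leq e_2$.
\begin{itemize}
\item If $e_1=e_2=0$, some third player has $e_i>0$. Use $G_{11}$.
\item If $e_1=0<e_2$, then $m_2\geq5$ by (b). Use $G_7$ if $e_2=1$, and $G_1$ if $2\leq e_2\leq m_2-3$. If $e_2=m_2-2$, condition (d) allows $G_9$.
\item If $e_1=e_2=1$, then $m_1,m_2\geq5$ by (b). Use $G_8$.
\item If $e_1=1<e_2$, then $m_2\geq5$ by (b). Use $G_2$ if $e_2\leq m_2-3$, and $G_3$ otherwise.
\item If $e_1\geq2$ and $n\geq3$, use $G_{10}$.
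\item If $e_1\geq2$, $n=2$, and one player has four actions, then by (c) the other's signature covers $(3,3)$ or $(2,4)$. Use $G_4$ or $G_5$.
\item If $e_1\geq2$, $n=2$, and $m_1,m_2\geq5$, each signature covers $(3,2)$ or $(2,3)$. If both cover $(2,3)$, use $G_6$. Otherwise one covers $(3,2)$, hence $(3,1)$, and we use $G_2$ or $G_3$.\qedhere
\end{itemize}
\end{proof}

\section{Why other numbers cannot occur}\label{sec:bounds}

In this section the game is arbitrary. We do not assume that all its actions are rationalizable.

\subsection{Best-reply complexes and their maximal edges}

Let $K_i$ be the simplicial complex of all subsets of the sets $r_i(\mu)$. Let $K_i^*$ be the subcomplex obtained from conjectures $\mu\in\Delta(R_{-i}^\infty)$. Their vertex sets are $R_i^1$ and $R_i^\infty$. Maximal faces of either complex are exact best-reply sets. An edge is a \emph{bridge} if its removal disconnects the graph of the complex.

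\begin{lemma}\label{lem:bridge}
Each of $K_i$ and $K_i^*$ is connected, and each of its maximal faces with two elements is a bridge.
\end{lemma}

\begin{proof}
By the nerve theorem \citep[Theorem 10.7]{Bjorner}, a finite union of convex polytopes is homotopy equivalent to the complex of those subfamilies that have a common point. The best-reply regions are convex polytopes that cover the relevant simplex of conjectures. So both complexes are contractible, as in \citet[Lemma 1]{LZ}. A maximal edge lies in no triangle. A simple cycle through it would therefore not be a boundary, although the first homology group vanishes.
\end{proof}

Part (iii) of the next lemma extends \citet[Lemma 2]{LZ}, and its proof adapts their argument for a leaf.

\begin{lemma}\label{lem:edge}
For every player $i$, the following hold.
\begin{enumerate}
\item[(i)] There is a connected set $Y\subseteq\Delta(R_{-i}^\infty)$ that contains all point masses on $R_{-i}^\infty$ and satisfies $r_i(\mu)\subseteq L_i$ for all $\mu\in Y$.
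\item[(ii)] The set $L_i$ contains at least $\min\{2,|R_i^\infty|\}$ rationalizable actions.
\item[(iii)] Every maximal face of $K_i^*$ with at most two elements lies in $L_i$. Hence every action in $R_i^\infty\setminus L_i$ belongs to a face with three elements.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Y$ be the union of the simplices $\Delta(\prod_{j\ne i}F_j)$, where each $F_j$ is a maximal face of $K_j^*$. Each such product equals $E_{-i}$ for some anchor. The set $Y$ contains all point masses on $R_{-i}^\infty$. It also contains the segment between two of them that differ in one coordinate $j$ by an edge of $K_j^*$. By Lemma~\ref{lem:bridge}, $Y$ is connected.

(ii) Best replies to rationalizable pure profiles lie in $R_i^\infty\cap L_i$. If only one action arises in this way, it is the unique best reply to all such profiles and their mixtures, so $|R_i^\infty|=1$.

(iii) A maximal singleton equals $R_i^\infty$ by connectedness, and (ii) applies. Let $\{z,w\}$ be a maximal edge. Removing it splits the vertices into components $Z\ni z$ and $W\ni w$. For a set $B$ of actions, let $P(B)$ be the closed set of conjectures on $R_{-i}^\infty$ at which some member of $B$ is optimal.

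Take $\mu\in P(\{w\})$ and a profile $\omega$ in its support at which $w$ pays at least as much as $z$. This inequality holds on the whole segment from $\mu$ to $\omega$. The segment is therefore covered by $P(W)$ and $P(Z\setminus\{z\})$. These sets are disjoint, so $\omega\in P(W)$. Symmetrically, $P(Z)$ contains a point mass. The connected set $Y$ is covered by $P(Z)$ and $P(W)$ and meets both, so it meets their intersection. At a point of the intersection, both $z$ and $w$ are optimal, since no other edge joins $Z$ to $W$. Hence $z,w\in L_i$.
\end{proof}

\subsection{Comparing an action with two others}

Given two actions $p,q$ of player $i$, define for each action $z$ the convex set
\[
Q(z)=\bigl\{\mu\in\Delta(A_{-i}):u_i(z,\mu)\geq\max\{u_i(p,\mu),u_i(q,\mu)\}\bigr\}.
\]
The following two observations are taken from the proof of \citet[Lemma 3]{LZ}.

\begin{lemma}\label{lem:two}
(i) If $Q(z)$ meets $\Delta(\Omega)$, where $\Omega\subseteq A_{-i}$, it contains a conjecture supported on at most two members of $\Omega$.

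(ii) Suppose that $Q(z)$ meets the segment $\Delta(\{\omega,\omega'\})$ but contains neither endpoint. Then $p$ is strictly better than $q$ at one endpoint and strictly worse at the other, and $Q(z)$ contains the point of the segment at which they tie.
\end{lemma}

\begin{proof}
(i) Maximize $u_i(z,\mu)-u_i(q,\mu)$ over those $\mu\in\Delta(\Omega)$ with $u_i(z,\mu)\geq u_i(p,\mu)$. The maximum is nonnegative and is attained at a vertex. A vertex of the intersection of a simplex with a half-space has at most two positive coordinates.

(ii) The payoff of $z$ minus the larger of the payoffs of $p$ and $q$ is negative at both endpoints and nonnegative somewhere. This function is therefore not affine on the segment, so the payoffs of $p$ and $q$ cross in the interior. It is affine on either side of the crossing and so attains its maximum there.
\end{proof}

\subsection{Necessity in Theorem~\ref{thm:main}}

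\begin{proof}
Consider a game with the given numbers $m_i$ and $e_i$. Lemma~\ref{lem:edge}(ii) gives $e_i\leq m_i-2$. The recursion is monotone in $E$, so from now on we consider only products $E$ of maximal faces of the complexes $K_i$.

For $k\notin C$, the set $R_k^1$ is a face of $K_k$. This follows from connectedness if $m_k=2$, and from Lemma~\ref{lem:edge}(iii) if $m_k=3$ and $e_k>0$. Hence $\tau_k^\infty(E)=E_k=R_k^1$ for every $E$. If the inclusion $R_k^\infty\subseteq\tau_k^\infty(E)$ held for all players but one, it would hold for the last player too, because $\tau^\infty(E)$ is CURB. No action would then be excluded. Thus $|C|\geq2$.

It remains to prove (a)--(d) when $C=\{1,2\}$. The preceding argument shows that
\begin{equation}\label{eq:notall}
R_i^\infty\not\subseteq\tau_i^\infty(E)\qquad\text{for all $E$ and $i\in\{1,2\}$.}
\end{equation}
Since $E_i$ and $E_{-i}$ can be chosen independently,
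\begin{equation}\label{eq:add}
F\in K_i\text{ and }z\in L_i\quad\Longrightarrow\quad F\cup\{z\}\subseteq\tau_i^2(E)\text{ for some }E.
\end{equation}
For $\{i,j\}=\{1,2\}$ and nonempty $T\subseteq A_j$, write $\rho_i[T]=\rho_i(T\times\prod_{k\notin C}R_k^1)$. Then $\RP_i$ is the union of the sets $\rho_i[\tau_j^\infty(E)]$. Together with \eqref{eq:add}, this gives the following fact.
\begin{itemize}
\item[$(*)$] If $T\subseteq R_j^\infty$, $|T|\leq2$, and $\rho_i[T]$ contains an excluded action, then no $\tau_j^\infty(E)$ contains $T$. In particular, $T$ has two elements, is not a face of $K_j$, and is disjoint from $L_j$.
\end{itemize}
By symmetry, we need only treat the ordering $(i,j)=(1,2)$.

\smallskip\noindent\emph{Condition (a).} Suppose $|R_1^\infty|\leq3$. By \eqref{eq:notall}, $R_1^\infty$ is not a face. By Lemmas~\ref{lem:bridge} and~\ref{lem:edge}(iii), it has three elements, contains an edge, and lies in $L_1$. Then \eqref{eq:add} contradicts \eqref{eq:notall}. Hence $m_1\geq|R_1^\infty|\geq4$.

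\smallskip\noindent\emph{Condition (b).} Let $m_1=4$, so that $A_1=R_1^\infty$, and let $x\in A_1$ be excluded. By \eqref{eq:notall} and \eqref{eq:add}, $A_1$ is not a face and every three-element face of $K_1$ contains $L_1$. By Lemma~\ref{lem:edge}(iii), there is a face $\{p,q,x\}$. The fourth action $y$ is then outside $L_1$, so $L_1=\{p,q\}$ by Lemma~\ref{lem:edge}(ii). Action $y$ also belongs to a three-element face, which must be $\{p,q,y\}$. If $\{x,y\}$ were a face, it would be maximal and lie on the cycle $x,y,p$, contrary to Lemma~\ref{lem:bridge}.

The maximal faces of $K_1$ are thus $\{p,q,x\}$ and $\{p,q,y\}$. By \eqref{eq:notall}, $\tau_1^\infty(E)=E_1$ for every $E$, and therefore $\RP_2=L_2$.

Define $Q(x)$ relative to $p,q$. At each of its points, $x$ or $y$ is optimal. The best-reply regions of $x$ and $y$ are closed and disjoint, and the connected set $Q(x)$ contains the first. So $Q(x)$ equals the best-reply region of $x$. Lemma~\ref{lem:two}(i), with $\Omega=R_{-1}^\infty$, gives a set $T_x\subseteq R_2^\infty$ with $|T_x|\leq2$ and $x\in\rho_1[T_x]$. By $(*)$ and $\RP_2=L_2$, the set $T_x$ consists of two incompatible excluded actions. Hence $e_2\geq2$.

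\smallskip\noindent\emph{Condition (c).} Suppose in addition that $n=2$ and $e_1=2$. Then $y$ is excluded, and the same argument gives a pair $T_y$. Neither $x$ nor $y$ is a best reply to a rationalizable pure action. If $T_x=T_y$, Lemma~\ref{lem:two}(ii) would give a common point of $Q(x)$ and $Q(y)$, although these sets are disjoint. Hence $T_x\ne T_y$ and $e_2\geq3$.

Suppose $m_2\leq5$. Then player 2 has exactly three excluded actions $c,d,d'$ and two other actions $a,b$. We may assume that $T_x=\{c,d\}$ and $T_y=\{c,d'\}$. Define $Q(c)$, $Q(d)$, and $Q(d')$ relative to $a,b$. Their union equals the union of the best-reply regions of $c$, $d$, and $d'$. This union is disconnected, because $c$ is incompatible with both $d$ and $d'$.

On the other hand, by Lemma~\ref{lem:two}(i) and $(*)$, each of the three convex sets contains no point mass, but contains a conjecture whose support is a pair outside $K_1$. The only such pair is $\{x,y\}$. By Lemma~\ref{lem:two}(ii), the three sets have a common point, so their union is connected. This contradiction gives $m_2\geq6$.

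\smallskip\noindent\emph{Condition (d).} Now let $n$ and $m_1$ be arbitrary, and suppose that $e_1=0$ and $e_2=m_2-2$. By (a) for player 2 and Lemma~\ref{lem:edge}(ii), we have $e_2\geq2$, $A_2=R_2^\infty$, and $\RP_2=L_2=\{a,b\}$ for two actions $a,b$. Take an excluded action $z$ and define $Q(z)$ relative to $a,b$. Some excluded action is optimal at each point of $Q(z)$, so $Q(z)$ contains no point mass on a rationalizable profile. By Lemma~\ref{lem:two}, it meets the segment between two rationalizable profiles whose best replies are $a$ and $b$, respectively. Let $x$ and $y$ be player 1's actions in these profiles. Then
\[
a\in\rho_2[\{x\}]\quad\text{and}\quad b\in\rho_2[\{y\}].
\]
By $(*)$, the actions $x$ and $y$ are separated and lie outside $L_1$.

Since $e_1=0$, we have $x\in\RP_1$. Hence $x\in\rho_1[F\cup\{a,b\}]$ for some maximal face $F$ of $K_2$. By Lemma~\ref{lem:edge}(iii), we can choose $E$ with $y\in E_1$, $|E_1|\geq3$, and $E_2=F$. Let $S=\tau^\infty(E)$. Then $b\in S_2$. It follows that $a\notin S_2$, since otherwise $S_1$ would contain $x$ as well as $y$.

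We claim that $|F|\geq3$. Connectedness gives $|F|\geq2$. If $|F|=2$, then $F$ is a bridge of $K_2$. It therefore belongs to the connected subcomplex $K_2^*$, which has the same vertices, and it is maximal there. Lemma~\ref{lem:edge}(iii) gives $F=\{a,b\}$, contradicting $a\notin S_2$.

Thus $|S_1|,|S_2|\geq3$ and $a\notin S_2$. Exchanging the roles of $(x,a)$ and $(y,b)$ gives a product $S'=\tau^\infty(E')$ with $|S_1'|,|S_2'|\geq3$ and $b\notin S_2'$. If $w\in S_1\cap S_1'$, the nonempty set $\rho_2[\{w\}]$ would lie in $\{a,b\}\cap S_2\cap S_2'$, which is empty. So $S_1\cap S_1'=\varnothing$. If $w\in S_2\cap S_2'$, the nonempty set $\rho_1[\{w\}]$ would lie in $S_1\cap S_1'$. So $S_2\cap S_2'=\varnothing$ as well. Hence $m_1,m_2\geq6$.
\end{proof}

\section{Common anchors and a game with seven actions}\label{sec:common}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
In the examples, each player has a single default $0$, and every other action has a one-element trigger. By Lemma~\ref{lem:trigger}, all actions are rationalizable. We write a trigger as a full profile with $*$ in its owner's position. Under a common anchor $\sigma$, a triggered action is at level 1 only if its trigger has probability above $3/4$ under $\prod_j\sigma_j$. Two triggered actions can therefore be at level 1 together only if their triggers agree in every position where neither has $*$.

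\smallskip\noindent\emph{Three players and seven actions.} Let $A_1=\{0,x,y\}$, $A_2=\{0,c\}$, and $A_3=\{0,d\}$, with triggers
\[
x:(*,c,d),\qquad y:(*,0,d),\qquad c:(x,*,0),\qquad d:(y,0,*).
\]
The only two triggers that agree are those of $y$ and $d$. The level-1 product of a common anchor therefore lies in
\[
\{0,x\}\times\{0,c\}\times\{0\}\quad\text{or}\quad\{0,y\}\times\{0\}\times\{0,d\}.
\]
The first product is CURB because $y$ and $d$ need each other. The second is CURB because $x$ and $c$ need each other. Neither contains both $c$ and $d$, so $x\notin\RP_1^{\mathrm c}$. Duplicating actions and relabeling players gives every three-player size other than $(2,2,2)$.

\smallskip\noindent\emph{Four or more players.} Let every action set be $\{0,1\}$. The payoffs of the first four players depend only on their four actions, and their triggers for action $1$ are
\[
(*,1,1,1),\qquad(1,*,1,0),\qquad(1,0,*,1),\qquad(1,1,0,*).
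\]
Each further player responds only to the first four, with trigger $(1,1,1,1)$. Any two of the displayed triggers disagree. So under a common anchor, at most one of the first four players has action $1$ at level 1. Every trigger requires at least two of them to play $1$. By induction, $0$ is every player's only action at each level above 1. Duplicating the actions $1$ gives every size.

\smallskip\noindent\emph{The size $(2,2,2)$.} Suppose first that some player, say player 3, has a single rationalizable action $a_3$. For $\{i,j\}=\{1,2\}$, the set $R_i^\infty$ is a face of $K_i^*$ by Lemma~\ref{lem:bridge}. So $R_i^\infty=r_i(\sigma_j,a_3)$ for some $\sigma_j\in\Delta(R_j^\infty)$. The common anchor $(\sigma_1,\sigma_2,a_3)$ gives $E=R^\infty$, and every rationalizable action is available at level 2.

Otherwise all actions are rationalizable. Since each player has two actions, each action is a best reply to a pure profile. Suppose that an action $z$ of player 1 lies outside $\RP_1^{\mathrm c}$. Choose pure actions with
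\[
z\in r_1(c_2,c_3),\qquad c_2\in r_2(\alpha,a_3),\qquad c_3\in r_3(\beta,a_2),
\]
where $\alpha,\beta\in A_1$. For $j\in\{2,3\}$, let $d_j$ be the action other than $c_j$. If $c_3$ were a best reply to some $(\alpha,a_2')$, the pure anchor $(\alpha,a_2',a_3)$ would put $c_2$ and $c_3$ at level 1 and $z$ at level 2. Hence $d_3$ is the best reply whenever player 1 plays $\alpha$. Likewise, $d_2$ is the best reply whenever player 1 plays $\beta$.

Let $S=\tau^\infty(E)$ for the pure anchor $(\alpha,c_2,c_3)$. Action $z$ is at level 1, and player 1's other action is at level 2 because $z$ is not. So $S_1=A_1$, which gives $d_2\in S_2$ and $d_3\in S_3$. Moreover, $c_2\in S_2$: it is at level 1 if $a_3=c_3$, and it is a best reply to a profile in $S_{-2}$ if $a_3=d_3$. Thus $S_2=A_2$, and so $c_3\in S_3$. It follows that $z\in\rho_1(S_{-1})\subseteq\RP_1^{\mathrm c}$, a contradiction.
\end{proof}

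\end{document}
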